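# Stable Degrees of Deep Reservoir Neural Networks for Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The known conditions for the Tree Echo State Property (TESP) of Deep Tree Echo State Networks involve the degree $k$ of the input trees only through the rescaled recursive weights $k\hat{\mathbf W}$. We determine what such conditions miss. When these products are held fixed, the set of degrees at which a tanh reservoir has the TESP is closed under taking divisors. We prove that there is no other restriction: every such set is realized by four layers of 58 units, with real weights, biases and a fixed finite label set. One such reservoir is stable on sequences and at every prime degree, and at no other degree. The sets realized by a positive measure of weights are exactly the finite ones and the set of all degrees. We also describe, up to an arbitrarily small relative error, how the critical weight scaling can depend on $k$. Finally, the TESP on binary trees is undecidable, even among reservoirs known to be stable on sequences.

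Keywords: Reservoir Computing, Deep Tree Echo State Networks, Recursive Neural Networks, Echo State Property, Stability Spectrum

## 1. Introduction

Recursive neural networks encode a tree by applying one state transition at every node, from the leaves to the root. In Reservoir Computing this transition is never trained. Its weights are drawn and then scaled until the encoding is stable, which makes the scaling rule the central design choice. For trees of degree $k$, the usual rule is to take a reservoir suitable for sequences and divide its recursive weights by $k$.

This paper asks a short question: after that division, can stability still depend on the degree, and in which ways? Three lines of work provide the background, namely the *Echo State Property*, its *extension to trees*, and the *computational power of recurrent networks*.

The *Echo State Property* (ESP) requires a reservoir driven by a sequence to forget its initial state [8]. The classical conditions bound the norm and the spectral radius of the recurrent matrix. They have been refined through weighted norms [3], bifurcation analysis and diagonal stability [13], and input-dependent criteria [10], and they have been extended to layered reservoirs [6].

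The *extension to trees* is due to Gallicchio and Micheli, first for shallow contractive reservoirs [5] and then for the Deep Tree Echo State Network (DeepTESN) [7]. The latter paper, which is the closest earlier work, introduces the Tree Echo State Property (TESP) with one sufficient and one necessary condition. Both are the conditions for sequences applied to the matrices $k\hat{\mathbf W}^{(l)}$. Bounds for graph reservoirs similarly multiply a quantity of the weights by a quantity of the graph [12]. One could thus hope to close the gap between the two conditions by importing sharper criteria from sequences. Uniqueness for spin systems on trees is known to be possibly non-monotone in the degree [9], but we know of no description of the possible sets of stable degrees for reservoirs.

As regards *computational power*, networks with saturated linear activations can read an arbitrary bit sequence from one real weight [11], and their global stability is undecidable [2]. We borrow from [11] the idea of storing a set in a real parameter. Those constructions rely on activations that are exactly linear or constant on intervals, which tanh is not.

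We call *stability spectrum* the set of degrees at which a reservoir, rescaled by the degree, has the TESP. Our main result is that the spectra of DeepTESNs with real weights and biases are exactly the sets closed under taking divisors. We then identify the spectra that survive perturbations of the weights, and approximately characterize the possible critical scalings.

The construction uses the fact that an average over $k$ children produces exact multiples of $1/k$. A tree can therefore contain a certificate that $k$ has a forbidden divisor. Three stable layers check the certificate. A fourth layer sits exactly at a saddle-node bifurcation, and it fails to forget only when the check finds no error at all.

The paper is organized as follows. Section 2 recalls the model and the TESP. Section 3 characterizes stability spectra. Section 4 treats critical scalings and decidability, and Section 5 concludes. The proofs are in the appendices.

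## 2. Deep Tree Echo State Networks

Trees are rooted, non-positional and possibly infinite. Each node $n$ has a label $\mathbf u(n)$ in a finite set $\mathcal U\subset\mathbb R^{N_U}$ and a set of children $ch(n)$. A tree is *$k$-ary* if every node has at most $k$ children. It is *perfect* if every inner node has exactly $k$ children and all branches have the same length, possibly infinite.

A DeepTESN with $N_L$ layers of $N_R$ units computes

$$\mathbf x^{(l)}(n)=\tanh\Big(\mathbf W^{(l)}\mathbf x^{(l-1)}(n)+\mathbf b^{(l)}+\hat{\mathbf W}^{(l)}\sum_{c\in ch(n)}\mathbf x^{(l)}(c)\Big),\tag{1}$$

for $l=1,\dots,N_L$, where $\mathbf x^{(0)}(n)=\mathbf u(n)$. The biases $\mathbf b^{(l)}$ belong to the model of [7], where they are left out of the notation. A *run cut at depth $h$* assigns initial states in $[-1,1]^{N_LN_R}$ to the nodes of depth $h$ and applies equation 1 above them.

**Definition 1 (Tree Echo State Property).** *Let $d_h$ be the largest distance between the root states of two runs cut at depth $h$ on the same $k$-ary tree. The network has the TESP at degree $k$ if $d_h\to0$ as $h\to\infty$. It has the weak TESP if this holds when only perfect trees are allowed and each run uses a single initial state for all nodes of depth $h$.*

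**Remark 1.** In [7] every absent child receives the initial state. If the root of a tall tree lacks a child, even a contractive reservoir then remembers that state. We therefore let absent children above the cut contribute zero, which is the reading under which the sufficiency proof of [7] applies. The weak TESP is the definition of [7] on perfect trees, and Theorem 1 below holds for both notions. At degree 1 both are the ESP for sequences.

With $\rho(\cdot)$ denoting the spectral radius, the conditions of [7] are

$$\sigma_T=k\max_l\sum_{i\le l}\|\hat{\mathbf W}^{(i)}\|\prod_{i<j\le l}\|\mathbf W^{(j)}\|<1,\qquad \rho_T=k\max_l\rho(\hat{\mathbf W}^{(l)})<1.\tag{2}$$

The first is sufficient. The second is stated as necessary when null input is admissible.

## 3. Stability Spectrum

Both quantities in equation 2 depend on $k$ only through $\mathbf A^{(l)}=k\hat{\mathbf W}^{(l)}$. We accordingly call *reservoir* a list of weights $(\mathbf W^{(l)},\mathbf b^{(l)},\mathbf A^{(l)})_{l\le N_L}$, to be used at degree $k$ with $\hat{\mathbf W}^{(l)}=\mathbf A^{(l)}/k$. For a function $f$ on the nodes we write

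$$\overline f(n)=\frac1k\sum_{c\in ch(n)}f(c),$$

so that the recursive term of equation 1 is $\mathbf A^{(l)}\overline{\mathbf x^{(l)}}(n)$.

**Definition 2 (Stability Spectrum).** *The spectrum of a reservoir is the set of $k\in\mathbb N=\{1,2,\dots\}$ at which it has the TESP.*

Two units already give a non-trivial spectrum. Take labels $u=\pm1$ and

$$x=\tanh u,\qquad y=\tanh\big(10\,\overline x+\tfrac43\,\overline y\big).$$

Let $k\in\{1,3\}$. At a node with an odd number of children we have $|10\overline x|>2.5$, so differences in $y$ are multiplied by at most $\frac43\operatorname{sech}^2 1<0.6$. At a node with an even number of children they are multiplied by at most $8/9$. For any other $k$, give each node $\lfloor k/2\rfloor$ children of each label. Constant values of $y$ then satisfy $y=\tanh(ay)$ with $a\ge16/15$, which has three solutions. The spectrum is thus $\{1,3\}$.

A set $S\subseteq\mathbb N$ is *divisor-closed* if it contains all divisors of its elements.

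**Theorem 1 (Characterization of Stability Spectra).** *A set is the spectrum of a reservoir if and only if it is divisor-closed.*

*More precisely, there is a family of reservoirs $\mathcal D_\theta$ with $N_L=4$, $N_R=58$, labels in $\{0,1\}^{11}$ and $\rho_T=1/2$, in which the real parameter $\theta$ enters only two biases. For every non-empty divisor-closed $S$ there is a $\theta$ such that $\mathcal D_\theta$ has the TESP at every $k\in S$ and fails even the weak TESP at every $k\notin S$.*

The proof is given in Appendix B.

**Remark 2.** Possible spectra include the primes together with 1, the square-free numbers, and the powers of 2. Taking $S=\{j: k\nmid j\}$ shows that stability at all degrees other than the multiples of $k$ does not imply stability at $k$.

**Remark 3.** Consider any condition that sees the degree only through the matrices $k\hat{\mathbf W}^{(l)}$, however it uses the labels and the other weights. If it is sufficient, it must reject $\mathcal D_\theta$ at all degrees whenever $S\ne\mathbb N$. If it is necessary, it must accept $\mathcal D_\theta$ at all degrees. Hence no such condition is exact, not even the exact ESP criterion for sequences.

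Since reservoirs are normally drawn at random, we next ask which spectra do not need exact tuning.

**Theorem 2 (Robust Stability Spectra).** *Fix the architecture and label set of Theorem 1, and let all weights and biases vary. For a divisor-closed set $S$ the following are equivalent:*

*(a) $S$ is finite or $S=\mathbb N$;*

*(b) the reservoirs with spectrum $S$ contain a non-empty open set;*

*(c) the reservoirs with spectrum $S$ have positive Lebesgue measure.*

*The implication from (c) to (a) holds for every architecture and finite label set.*

The proof is given in Appendix C.

## 4. Limits of Conditions for the Tree Echo State Property

The division by $k$ might be replaced by a more cautious rule. To assess such rules, fix a reservoir and use it with $\hat{\mathbf W}^{(l)}=g\mathbf A^{(l)}$. Its *critical scaling* $g_k\in(0,\infty]$ is the infimum of the values $g>0$ for which the TESP fails at degree $k$.

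**Theorem 3 (Critical Scalings).** *The critical scalings of every reservoir satisfy, for all $k,m\in\mathbb N$,*

$$g_{k+1}\le g_k,\qquad g_{mk}\le g_k/m,\qquad \inf_j jg_j>0.\tag{3}$$

*Conversely, let $(t_k)$ be any sequence of positive reals with these three properties, and let $0<\varepsilon<1$. There is a two-layer reservoir with two labels, whose width depends on $(t_k)$ and $\varepsilon$, such that $(1-\varepsilon)t_k\le g_k\le(1+\varepsilon)t_k$ for all $k$.*

The proof is given in Appendix D.

**Remark 4.** Equation 3 gives $g_k\le g_j/\lfloor k/j\rfloor$ for $k\ge j$, so $kg_k$ converges to its infimum. The order $1/k$ found in [7] is therefore correct for each reservoir with a finite critical scaling. The constant, however, cannot be inferred from small degrees. For any $k_0$ and $M\ge1$ one may take $t_k=1/k$ for $k<k_0$ and $t_k=1/(Mk)$ otherwise.

One may also design a separate test for each degree. The construction behind Theorem 1 limits this option too.

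**Theorem 4 (Undecidability on Binary Trees).** *No algorithm decides the TESP at degree 2 for four-layer reservoirs of arbitrary width with one-hot labels, whose weights are given as rational expressions in three fixed computable constants. This holds even under the promise that the TESP holds at every odd degree, and in particular on sequences.*

The proof is given in Appendix E.

## 5. Conclusions

Dividing the recursive weights by the degree does not reduce stability on trees to stability on sequences. For DeepTESNs with biases, divisibility is the only relation that carries stability from one rescaled degree to another. The conditions of [7] may be sharpened, but they cannot be made exact while they involve the degree only through $k\hat{\mathbf W}$.

Our reservoirs are designed by hand. Theorem 2 gives every finite spectrum positive probability under an initialization with everywhere positive density, but it does not say that this probability is large. The typical spectrum of wide random reservoirs remains to be determined, as do the spectra that are possible with null labels and no biases.

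## Appendix A. Auxiliary Results

A *solution* on a tree is an assignment of states that satisfies equation 1 at every node. The *net input* of a unit is the argument of its tanh. We write $|\mathbf M|$ for the entrywise absolute value of a matrix.

We repeatedly use compactness. Number the children of each node. Since $\mathcal U$ is finite and states are bounded, any sequence of $k$-ary trees carrying states has a subsequence that converges node by node. Equation 1 passes to the limit, also when the weights vary and converge. In particular, every tree has a solution, obtained as a limit of runs.

The first lemma adapts a standard argument for sequences [8].

**Lemma 1.** *The TESP holds at degree $k$ if and only if every $k$-ary tree has exactly one solution.*

*Proof.* If two solutions differ at a node, cutting them on its sub-tree bounds $d_h$ away from zero. Conversely, suppose $d_h\ge\varepsilon>0$ for infinitely many $h$. A limit of the corresponding pairs of runs gives two solutions on one tree whose root states are at distance at least $\varepsilon$. ∎

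**Lemma 2.** *For each unit $i$, let $a_i$ bound $\tanh'$ on an interval containing its net inputs in all solutions on $k$-ary trees. If $\mathbf M^{(l)}=\operatorname{diag}(a_i)\,k|\hat{\mathbf W}^{(l)}|$ has spectral radius below 1 in every layer, then the TESP holds at degree $k$.*

*Proof.* Suppose that two solutions agree in the layers below $l$. Let $\mathbf d$ list, for each unit of layer $l$, the supremum over the nodes of their absolute difference. Then $0\le\mathbf d\le\mathbf M^{(l)}\mathbf d$, and iterating gives $\mathbf d=0$. Conclude by induction on $l$ and Lemma 1. ∎

**Lemma 3.** *If the recursive weights $\hat{\mathbf W}^{(l)}$ give the TESP at degree $k$, and $mj\le k$, then the weights $m\hat{\mathbf W}^{(l)}$ give it at degree $j$. When $mj=k$, the same holds for the weak TESP.*

*Proof.* In a $j$-ary tree, recursively replace each child by $m$ identical copies. This multiplies every sum in equation 1 by $m$. ∎

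## Appendix B. Proof of Theorem 1

Spectra are divisor-closed by Lemma 3 with $m=k/j$. The empty spectrum is realized by $y=\tanh(4\overline y)$. For the other sets, we first show how a reservoir can check local rules on a tree, then how to turn a successful check into a failure of the TESP, and finally which rules to use.

### B.1. Checking local rules

Let the labels be 0/1 vectors. We give every layer *copy units* with states $\tanh(1)\cdot(1,\mathbf u(n))$, computed from the input or from the copy units of the layer below. The net input of a unit in layer $l$ can then be any affine combination of

$$\mathbf u(n),\quad \overline 1(n),\quad \overline{\mathbf u}(n),\quad \mathbf x^{(l-1)}(n),\quad \overline{\mathbf x^{(l)}}(n),$$

with coefficients independent of $k$. We call such a combination *available* in layer $l$. A *flag* is an affine function of the label with values in $\{0,1\}$.

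A *verifier* consists of:

- two layers with $\rho(|\mathbf A^{(l)}|)\le1/2$;
- finitely many *rules* $(\gamma,e)$, where $\gamma$ is a flag and $e$ is available in layer 2, among them the rule $(1,\overline1-1)$;
- two flags $w_1,w_2$, whose sum $w$ is called the *mass* of a node, such that some label has mass 1.

By Lemmas 1 and 2, the two layers have a unique solution on each tree. A $k$-ary tree is *valid* if $\gamma(n)e(n)=0$ for all nodes and rules. The mandatory rule makes valid trees infinite and perfect.

We use the positive even function

$$G(z)=\tanh(z+1)-\tanh(z-1)=\frac{\sinh2}{\cosh^21+\sinh^2z},$$

which strictly decreases in $|z|$. For each rule we add to layer 2 the two units $\tanh(\gamma\pm e)$, which leaves $\rho(|\mathbf A^{(2)}|)$ unchanged. For $\gamma\in\{0,1\}$,

$$2\gamma\tanh1-\tanh(\gamma+e)-\tanh(\gamma-e)=\gamma\,\big(G(0)-G(e)\big).$$

This is non-negative, and it vanishes exactly when $\gamma e=0$. Its sum $\pi$ over all rules is available in layer 3, where we place the unit

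$$q=\tanh\big(\pi+\tfrac12\overline q\big).$$

Every solution has $q\ge0$, since a negative infimum $q_0$ would satisfy $q_0\ge\tanh(q_0/2)>q_0$. If $q(n)=0$, then $\pi(n)=0$ and $q$ vanishes at all children of $n$, so by induction the sub-tree at $n$ is valid. Conversely, $q\equiv0$ on a valid tree.

### B.2. Turning validity into instability

**Lemma 4.** *There are $z_*\in(-1,0)$ and an integer $C_1$ such that*

$$B(\omega)=10\,\omega\,G(z_*)-z_*+C_1\big(G(0)-G(\omega-1)\big)$$

*satisfies*

$$10\,\omega\,G(z)-B(\omega)\le z\qquad\text{for all }\omega\in[0,2],\ z\ge-4,\tag{B.1}$$

*with equality exactly at $(\omega,z)=(1,z_*)$. Moreover, $10G'(z_*)=1$.*

*Proof.* Consider $\varphi(z)=10G(z)-z$ on $[-4,\infty)$. We have $\varphi(0)>15$, while $\varphi(z)\le10\tanh2+4<14$ for $|z|\ge1$. On $[-1,1]$, the function $G(z)=\tanh(1+z)+\tanh(1-z)$ has a strictly negative second derivative. Thus $\varphi$ has a unique maximizer $z_*\in(-1,1)$. It satisfies $10G'(z_*)=1$, so it is negative.

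Put $X=G(z)-G(z_*)$. There is $\kappa>0$ with $\varphi(z)\le\varphi(z_*)-\kappa X^2$ for all $z\ge-4$. This follows from strong concavity on $[-1,1]$, and elsewhere from the gap just found and the boundedness of $G$. Therefore

$$10\omega X-(z-z_*)\le10(\omega-1)X-\kappa X^2\le25(\omega-1)^2/\kappa.$$

Since $G''(0)<0$, we can choose $C_1$ with $C_1(G(0)-G(e))>25e^2/\kappa$ for $0<|e|\le1$. This proves equation B.1, strictly for $\omega\ne1$. For $\omega=1$, equality means $\varphi(z)=\varphi(z_*)$. ∎

We add the units $\tanh(\overline w)$ and $\tanh(\overline w-2)$ to layer 3, which makes $B(\overline w)$ available in layer 4. Given $\eta>0$, layer 4 receives three *gate units*:

$$\begin{aligned}
&y_0=\tanh(z-1),\qquad y_i=\tanh(z-1+2w_i)\quad(i=1,2),\\
&z=10\,\overline{(y_1+y_2-2y_0)}-B(\overline w)-\eta q.
\end{aligned}\tag{B.2}$$

Since $y_1+y_2-2y_0=wG(z)$, we obtain

$$z=10\,\overline{wG(z)}-B(\overline w)-\eta q.\tag{B.3}$$

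The block of $\mathbf A^{(4)}$ on the gate units has three equal rows $(-20,10,10)$, so its square is zero. We pad the layers with null units to a common width.

The non-gate units do not read the gate units, and in each layer their block of $|\mathbf A^{(l)}|$ has spectral radius at most $1/2$. Consider two runs whose initial states differ by at most $\Delta$ in each coordinate, and allow one of them an error of at most $\nu$ in each net input. The largest differences of the non-gate units, $j$ levels above the cut, satisfy

$$\mathbf d_j^{(l)}\le|\mathbf W^{(l)}|\mathbf d_j^{(l-1)}+|\mathbf A^{(l)}|\mathbf d_{j-1}^{(l)}+\nu\mathbf 1.$$

By induction on the layers, these differences are at most

$$C_0\big((3/4)^j\Delta+\nu\big),\tag{B.4}$$

where $C_0$ does not depend on $k$, $\eta$, the tree or the biases.

Let $\psi=10G-B(1)$. By Lemma 4, $\psi(z_*)=z_*$, $\psi'(z_*)=1$, and $\psi(z)<z$ at all other $z\ge-4$. Fix $\delta>0$ such that $\psi'\ge7/8$ on $[z_*,z_*+\delta]$.

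**Lemma 5.** *Fix a degree $k$.*

*(a) If no valid tree has a root of positive mass, then for every $\eta>0$ the reservoir has the TESP at $k$, and so do all sufficiently close reservoirs.*

*(b) Let $\eta=\delta/(12C_0)$. Suppose that some valid tree has a root of positive mass and satisfies $\overline w=1$ at every node of positive mass. Then the weak TESP fails at $k$.*

*Proof.* (a) Let $Z$ be the supremum of $z$ over all nodes of all solutions on $k$-ary trees. By compactness it is attained, at a node $n$ say.

Suppose $Z>-4$, and put $\omega=\overline w(n)\in[0,2]$. Among the number $-4$ and the values $z(c)$ at the children of $n$, let $\zeta$ maximize $G$. Since $G$ increases on the negative axis, $-4\le\zeta\le Z$. Equations B.3 and B.1 give

$$Z\le10\omega G(\zeta)-B(\omega)-\eta q(n)\le\zeta-\eta q(n)\le Z.$$

Equality holds throughout, so $q(n)=0$ and $\omega=1$. The sub-tree at $n$ is then valid, and $n$ has a child of positive mass. The sub-tree at that child contradicts the hypothesis.

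Hence $Z\le-4$, and the net inputs of the gate units never exceed $-3$. By compactness, they never exceed $-2.9$ in solutions of sufficiently close reservoirs. Apply Lemma 2 with $a_i=\operatorname{sech}^2 2.9<1/80$ for the gate units and $a_i=1$ for the others. For our reservoir, the gate block of $\mathbf M^{(4)}$ has row sums below $1/2$, and every $\mathbf M^{(l)}$ has spectral radius at most $1/2$. These radii stay below 1 under small perturbations.

(b) Cut the given tree at depth $h$. Define initial states $\mathbf x^+$ and $\mathbf x^-$ as follows. In both, the copy units encode a fixed label of mass 1. The gate units take the values of equation B.2 for this label, with $z=z_*+\delta$ in $\mathbf x^+$ and $z=-4$ in $\mathbf x^-$. All other units are zero.

In either run the nodes on the cut count as having mass 1. Every node of positive mass above the cut therefore has $\overline w=1$, and it satisfies

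$$z=\overline{w\,\psi(z)}-\eta q.\tag{B.5}$$

The first term is a convex combination over children of positive mass. Comparing with the solution on the valid tree, equation B.4 gives $0\le q\le2C_0(3/4)^j$ at $j$ levels above the cut.

Starting from $\mathbf x^+$, we claim that these nodes satisfy

$$z_*+\delta(3/4)^j\le z\le z_*+\delta.$$

The upper bound propagates because $\psi(z)\le z$. The lower bound propagates because

$$\tfrac78\,\delta\,(3/4)^{j-1}-2\eta C_0(3/4)^j=\delta\,(3/4)^j.$$

Starting from $\mathbf x^-$, the bound $z\le-4$ propagates, because $\psi$ increases on the negative axis and $\psi(-4)<-4$. For every $h\ge1$, the two root values of $y_0$ thus differ by at least $\tanh5-\tanh2$. ∎

### B.3. Rules that certify a forbidden divisor

Let $S$ be non-empty and divisor-closed, so that $1\in S$. Put $s_j=1$ if $j\notin S$, and $s_j=0$ otherwise. By contraction there is a unique sequence with

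$$\theta_j=\tanh\big(2s_j-1+\tfrac12\theta_{j+1}\big),\qquad j\ge1.\tag{B.6}$$

We set $\theta=\theta_1$.

A label has eleven coordinates:

- Six indicate the *type*, which is one of $\mathsf H_1,\mathsf H_2,\mathsf D,\mathsf O,\mathsf C,\mathsf E$, or *idle* when all six vanish.
- One is a bit $s$.
- Four are *marks*. Their averages over the children of a node define its *registers* $\alpha,\beta,\lambda,\mu\in\{0,1/k,\dots,1\}$.

We take $w_1=1_{\mathsf H_1}+1_{\mathsf H_2}$ and $w_2=1_{\mathsf H_2}$. Thus $\mathsf H_1$ and $\mathsf H_2$ have masses 1 and 2, and all other types have mass 0. Layer 1 contains the unit

$$r=\tanh\big(2s-1+\tfrac12\overline r\big).\tag{B.7}$$

Let $f$ be available in layer 2 and $f'$ in layer 1. We write $f\Leftarrow f'$ for the requirement that $f(c)=f'(n)$ at every child $c$ of $n$. When all $k$ children are present, it is equivalent to the two equations

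$$\overline{\tanh(f+i)}-\tanh(f'+i)=0,\qquad i=0,1.$$

Indeed, $\tanh(v+1)=(\tanh v+\tanh1)/(1+\tanh1\tanh v)$ is a strictly concave function of $\tanh v$, so this is the equality case of Jensen's inequality. The left-hand sides become available in layer 2 once we add the units $\tanh(f'+i)$ to layer 1 and $\tanh(f+i)$ to layer 2.

We impose the following rules.

| Type of the node | Requirements | Number of rules |
|---|---|---|
| any | $\overline1=1$ | 1 |
| $\mathsf H_1,\mathsf H_2$ | $2\lambda+3\mu=1$; $\ \overline{1_{\mathsf D}}=\lambda+\mu$; $\ \beta\Leftarrow1$ | 4 |
| $\mathsf D$ | $2\lambda+3\mu=\beta$; $\ \overline{1_{\mathsf D}+1_{\mathsf O}}=1$; $\ \beta\Leftarrow\lambda+\mu$ | 4 |
| $\mathsf O$ | $r=\theta$; $\ \alpha=\beta$ | 2 |
| $\mathsf O,\mathsf C$ | $\overline{1_{\mathsf C}+1_{\mathsf E}}=1$; $\ \beta\Leftarrow\beta$; $\ \alpha\Leftarrow\alpha+\beta$; $\ r\Leftarrow\overline r$ | 7 |
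| $\mathsf E$ | $\alpha=1$; $\ s=1$ | 2 |

Informally, the $\mathsf D$ nodes select a positive step $\beta$. The $\mathsf O$ and $\mathsf C$ nodes count up to 1 in steps of $\beta$ while reading the sequence stored in $\theta$. The $\mathsf E$ nodes check the bit reached.

After ordering the units, $\mathbf A^{(1)}$ is triangular with a single non-zero diagonal entry $1/2$, and $\mathbf A^{(2)}$ is strictly triangular. We have therefore defined a verifier. Let $\mathcal D_\theta$ be the resulting reservoir, with $\eta=\delta/(12C_0)$. It has $\rho_T=1/2$, and $\theta$ occurs only in the biases of the two units for the rule $r=\theta$. Its widest layer is the second, with 12 copy units, 6 units for $\alpha,\beta,r$, and 40 units for the 20 rules.

**Stability for $k\in S$.** Suppose that a valid tree has a root of positive mass. At the root $\lambda+\mu>0$, so there is a child of type $\mathsf D$, and it has $\beta=1$. Follow any downward path from this child.

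At a node of type $\mathsf D$, the next value of $\beta$ is $\lambda+\mu\in[\beta/3,\beta/2]$. These values are positive multiples of $1/k$, so they cannot decrease forever. The path therefore reaches a node $n_1$ of type $\mathsf O$ with $\beta>0$.

Along the continuation $n_1,n_2,\dots$, up to the first node of type $\mathsf E$, the register $\beta$ is constant and $\alpha(n_j)=j\beta$. Since $\alpha\le1$, such a node $n_m$ is reached, and $m\beta=1$. As $k\beta$ is an integer, $m$ divides $k$.

We have $r(n_1)=\theta_1$. If $r(n_j)=\theta_j$, comparing signs in equations B.6 and B.7 gives $s(n_j)=s_j$, and then $\overline r(n_j)=\theta_{j+1}$. For $j<m$, the rule $r\Leftarrow\overline r$ yields $r(n_{j+1})=\theta_{j+1}$. Hence $s_m=s(n_m)=1$, that is, $m\notin S$.

This is impossible when $k\in S$, because $S$ is divisor-closed. Lemma 5(a) gives the TESP.

**Instability for $k\notin S$.** Here $k\ge2$. Write each integer $j\ge2$ as $j=2a_j+3b_j$ with $b_j\in\{0,1\}$, so that $a_j+b_j=\lfloor j/2\rfloor$. The marks of the children of a node can be chosen freely, so we may prescribe its four registers. Starting from a root of type $\mathsf H_1$, build a perfect infinite tree as follows. Unspecified bits and registers are zero.

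- A node of positive mass has $\lfloor k/2\rfloor$ children of type $\mathsf D$, as many of type $\mathsf H_2$, and one of type $\mathsf H_1$ if $k$ is odd. Thus $\overline w=1$. Its registers are $\beta=1$ and $(\lambda,\mu)=(a_k,b_k)/k$. All its children have $\beta=1$.
- A node of type $\mathsf D$ with $\beta=j/k$ has $(\lambda,\mu)=(a_j,b_j)/k$. Its children have $\beta=\lfloor j/2\rfloor/k$. They have type $\mathsf O$ if $\lfloor j/2\rfloor=1$, and type $\mathsf D$ otherwise.
- Count a node of type $\mathsf O$ as level 1 of its sub-tree. Levels $2,\dots,k-1$ have type $\mathsf C$, level $k$ has type $\mathsf E$, and deeper levels are idle. Every node at level $j$ has bit $s_j$. For $j\le k$ it also has $\alpha=j/k$ and $\beta=1/k$.

By uniqueness, $r=\theta_j$ on level $j$ of each sub-tree of the last kind. Since $s_k=1$, all rules hold. Lemma 5(b) shows that the weak TESP fails, and Theorem 1 is proved. ∎

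## Appendix C. Proof of Theorem 2

Clearly (b) implies (c).

**(c) implies (a).** The set $E$ of reservoirs with spectrum $S$ is Borel, because each $d_h$ is continuous in the weights. Suppose that $S$ is infinite and that some $j\notin S$. Let $T_a$ denote the linear map that multiplies all matrices $\mathbf A^{(l)}$ by $a$.

For $k\in S$ with $k>j$, put $a=j\lfloor k/j\rfloor/k$. By Lemma 3 with $m=\lfloor k/j\rfloor$, every reservoir in $T_aE$ has the TESP at $j$. Hence $T_aE\cap E=\emptyset$ for values of $a$ arbitrarily close to 1.

If $E$ had positive measure, it would contain a compact set $E'$ of positive measure, lying in an open set of at most $3/2$ times that measure. For $a$ near 1, the set $T_aE'$ lies in the same open set and has almost the same measure as $E'$. It must then meet $E'$, a contradiction.

**(a) implies (b).** By Lemma 2, all reservoirs with small $\mathbf A^{(l)}$ have spectrum $\mathbb N$. Near a reservoir containing the unit $y=\tanh(4\overline y)$, both $y\ge1/2$ and $y\le-1/2$ propagate on perfect trees, so the spectrum is empty.

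Now let $S$ be finite and non-empty. By Lemma 5(a), the corresponding $\mathcal D_\theta$ has an open neighborhood in which the TESP holds at all $k\in S$. Raise the biases of the three gate units by $\varepsilon>0$. Choose $\varepsilon$ so small that the reservoir stays in this neighborhood and

$$\psi(z_*+\delta)+2\varepsilon\le z_*+\delta,\qquad\psi(-4)+2\varepsilon\le-4.$$

A further small perturbation of all weights changes each net input by at most some $\nu$, which can be made arbitrarily small independently of $k$.

For $k\notin S$, cut the valid tree of Appendix B.3 at any depth. Initialize the non-gate units with their values in the unperturbed solution. Initialize the gate units by equation B.2, with $z=z_*$ in one run and $z=-4$ in the other. By equation B.4, the non-gate units remain within $C_0\nu$ of their unperturbed values.

Define $z$ as the net input of $y_0$ plus 1. Then $y_1+y_2-2y_0=wG(z)+O(\nu)$ at every node. At nodes of positive mass it follows that

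$$z=\overline{w\,\psi(z)}+\varepsilon+O(\nu),$$

with constants independent of $k$ and of the depth. For small $\nu$, the last two terms sum to a number in $[0,2\varepsilon]$. Both $z\in[z_*,z_*+\delta]$ and $z\le-4$ then propagate to the root. The TESP thus fails at all $k\notin S$ throughout one open set, and Theorem 2 is proved. ∎

## Appendix D. Proof of Theorem 3

The first two properties in equation 3 follow from Lemma 3. The third follows from Lemma 2 with all $a_i=1$.

For the converse, put $\tau=\inf_j jt_j$, so that $\tau\le jt_j\le t_1$ for all $j$. Choose $j_0$ with $j_0t_{j_0}<(1+\varepsilon)\tau$. Then choose $K\ge j_0$ such that

$$t_{j_0}/\lfloor k/j_0\rfloor\le(1+\varepsilon)\tau/k\le(1+\varepsilon)t_k\qquad\text{for all }k>K.\tag{D.1}$$

The points $\mathbf p_j=t_j(1,j-1)$, for $j\le K$, lie in the triangle $T=\{\mathbf v\ge0: v_1+v_2\le t_1\}$. Choose open neighborhoods $V_j$ of these points on which

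$$v_1+v_2>(1-\varepsilon/2)\,jt_j,\qquad\Big|\frac{v_1}{v_1+v_2}-\frac1j\Big|<\frac{\varepsilon}{2K^2}.\tag{D.2}$$

Let $a=4/\tau$, and choose $\Lambda>at_1$ with $at_1\operatorname{sech}^2(\Lambda-at_1)<1$. Affine combinations of functions $\tanh(\mathbf a\cdot\mathbf v+b)$ are uniformly dense in the continuous functions on $T$ [4]. There is hence such a combination $\Gamma$ with $|\Gamma(\mathbf p_j)|\le1$ for all $j\le K$, and $\Gamma\ge\Lambda$ on $T\setminus\bigcup_jV_j$.

Use two one-hot labels. If a node has $n_1$ and $n_2$ children with the respective labels, set $\mathbf v=g(n_1,n_2)$. Layer 1 consists of copy units and of the tanh units of $\Gamma$, which read $\mathbf v$ through the recursive weights. Layer 2 computes

$$y(n)=\tanh\Big(ag\sum_{c\in ch(n)}y(c)-\Gamma(\mathbf v)\Big).$$

**Upper bound.** Let $j\le\min(k,K)$, $m=\lfloor k/j\rfloor$ and $g=t_j/m$. Give every node $m$ children of the first label and $m(j-1)$ of the second. Then $\mathbf v=\mathbf p_j$ and $agmj\ge4$, so both $y\ge1/2$ and $y\le-1/2$ propagate. Hence $g_k\le t_j/\lfloor k/j\rfloor$. Take $j=k$ if $k\le K$. Otherwise take $j=j_0$ and use equation D.1.

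**Lower bound.** Let $g<(1-\varepsilon)t_k$. Then $gk\le t_1$, so $\mathbf v\in T$ at every node of a $k$-ary tree. Suppose that $\mathbf v\in V_j$ at a node with $d\le k$ children. Note that $d\ge1$ by equation D.2.

If $d<2K/\varepsilon$, equation D.2 gives $|n_1/d-1/j|<1/(dj)$, so $j$ divides $d$. Otherwise $j\le\varepsilon d/2$. In both cases $\lfloor d/j\rfloor\ge(1-\varepsilon/2)d/j$. Therefore

$$t_k\le t_d\le\frac{t_j}{\lfloor d/j\rfloor}\le\frac{jt_j}{(1-\varepsilon/2)d}<\frac{g}{(1-\varepsilon/2)^2},$$

which contradicts the choice of $g$.

Thus $\Gamma(\mathbf v)\ge\Lambda$ at every node, and the net input of $y$ is at most $at_1-\Lambda$. The recursive matrix of layer 1 is strictly triangular, so Lemma 2 gives the TESP. This proves Theorem 3. ∎

## Appendix E. Proof of Theorem 4

It is undecidable whether a finite set of unit squares with colored edges tiles the plane, by translated copies whose adjacent edges match [1]. By compactness, this is equivalent to tiling a quadrant.

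Given such a set, encode the colors by positive integers. A label is the one-hot code of a tile together with a flag $\chi$, where $\chi=1$ means *east* and $\chi=0$ means *north*. All labels have mass 1. In layers 1 and 2, respectively, we compute

$$p=\mathrm{top}+\tfrac14\,\overline{\chi G(p)},\qquad p'=\mathrm{bottom}+\tfrac14\,\overline{\chi G(p')},$$

where top and bottom are colors of the tile of the node. For $p$ we use the three units $\tanh(p-1)$, $\tanh(p-1+2\chi)$ and $\tanh(p+1)$, and likewise for $p'$. Their differences give $\chi G$, $(1-\chi)G$ and $G$. The row sums of $|\mathbf A^{(l)}|$ are at most $1/2$. We obtain a verifier by requiring, at all nodes,

$$\overline1=1,\qquad\overline\chi=\tfrac12,\qquad\overline{\chi\cdot\mathrm{left}}=\tfrac12\,\mathrm{right},\qquad\overline{(1-\chi)G(p')}=\tfrac12\,G(p).$$

Complete it as in Appendices B.1 and B.2, with $\eta=1$. The weights are effectively given rational expressions in the computable constants $\tanh1$, $z_*$ and $G(z_*)$.

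For odd $k$ the rule $\overline\chi=1/2$ cannot hold, so Lemma 5(a) gives the TESP.

Let $k=2$. In a valid tree, each node has one east child and one north child. The integer part of $p(n)$ is the top color of $n$. Its fractional part is $G(p(c))/8$ for the east child $c$, and this determines $p(c)\ge1$. Hence $p(n)$ determines all top colors along the eastward path from $n$. In the same way, $p'(n)$ determines the bottom colors.

The last rule says that $p'$ at the north child of $n$ equals $p(n)$. Place at position $(i,j)$ the tile reached from the root by $j$ north steps followed by $i$ east steps. The third rule gives matching colors within each row, and the last rule gives them between rows. This tiles the quadrant. If no tiling exists, there is thus no valid tree, and Lemma 5(a) gives the TESP.

Conversely, given a tiling, assign the tile at $(i,j)$ to every node reached by $i$ east and $j$ north steps, in any order. Then $p$ at $(i,j)$ and $p'$ at $(i,j+1)$ solve the same contractive recursion, so the tree is valid. On this tree equation B.3 becomes $z=\overline{\psi(z)}$. One constant solution is $z_*$. Another lies in $[-B(1),-4]$, which $\psi$ maps into itself. By Lemma 1 the TESP fails.

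The TESP at degree 2 therefore holds exactly when no tiling exists, and Theorem 4 is proved. ∎
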